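\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The first order perturbation estimate of the generic mixed least squares-total least squares problem by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the formula of Liu, Zhang and Shen for the first order change of the mixed least squares-total least squares (MTLS) solution, under their assumptions of full column rank and genericity. For small perturbations, the vectors that fit the new data at least as well as the old solution form an ellipsoid, and its center is the new solution up to second order. Existence, uniqueness, the formula and the quadratic remainder all follow from one completed square. Neither implicit differentiation nor an expansion of an eigenvalue or singular value is needed. The same identity gives an explicit admissible size for the perturbation and an explicit bound for the remainder.

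\medskip
\noindent\textbf{Keywords}~~mixed least squares-total least squares; first order perturbation estimate; condition number; perturbation bound; fractional programming.
\end{abstract}

\section{Introduction}

Let $Ax\approx b$ be an overdetermined linear system, with $b\in R^m$ and $A\in R^{m\times n}$ of rank $n$. The total least squares (TLS) method \cite{gv} makes it solvable by a correction of $[A,b]$ of least Frobenius norm. Often some columns must not be corrected, such as the column of ones in a regression with intercept. Write $A=[A_1,A_2]$, where $A_1$ holds these $n_1$ columns and $A_2$ the other $n_2=n-n_1$. The mixed least squares-total least squares (MTLS) problem \cite{vv} is
\begin{equation}
\min_{E_2,f,x}\|[E_2,f]\|_F\quad\text{subject to}\quad A_1x_1+(A_2+E_2)x_2=b+f,\label{mtls}
\end{equation}
and an optimal $x=[x_1^T,x_2^T]^T$ is called an MTLS solution. The extreme cases $n_1=0$ and $n_2=0$ are TLS and ordinary least squares.

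The condition numbers of a generic problem are read off from the first order change of its solution. For TLS and scaled TLS this change was found by Zhou et al.\ \cite{zlw}, Baboulin and Gratton \cite{bg}, and Li and Jia \cite{lj}. The proof in \cite{bg} quotes the differentiability of a simple eigenvalue and the formula for its derivative, and then applies the chain rule to a matrix inverse. Xie et al.\ \cite{xwx} subtract two normal equations and insert a quoted expansion of a simple singular value. For MTLS the eigenvalue belongs to a pencil whose second matrix is singular, and Zheng and Yang \cite{zy} combined the technique of \cite{bg} with the weighting method of Liu and Wang \cite{lw}, which treats MTLS as a limit of TLS problems. Liu, Zhang and Shen \cite[Theorem 1]{lzs} obtained an equivalent formula by the technique of \cite{lj}. They start from the analytic dependence of the solution on the data and differentiate the optimality condition of a quotient, which takes two blocks of second derivatives. Scaled versions of MTLS are treated in \cite{zw,me}.

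In this paper we reprove \cite[Theorem 1]{lzs} under the same genericity condition. The proofs just described need to know beforehand that a spectral quantity, or the solution itself, varies smoothly. We avoid both this input and the differentiation that follows it. The perturbed objective is compared with its value at the \emph{unperturbed} solution, which is an explicit number. After the denominator is cleared, the difference is a positive definite quadratic form plus a small linear term, and completing the square proves the theorem.

The ingredients are classical. The quotient form of the problem is due to Golub and Van Loan \cite{gv} for TLS and is given for MTLS in \cite{lw}. Replacing a ratio by a parametric difference is Dinkelbach's device \cite{di}, which was applied to regularized TLS in \cite{bbt}. Our estimate of the minimum is an instance of the second order accuracy of Rayleigh quotients \cite{pa}, and the last linear equation in the proof is the perturbed normal equation, as in \cite{xwx}. What is offered here is their combination into a direct proof. None of these results is assumed.

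We use the following notation. $I_n$ is the identity matrix, $O_n$ and $O_{n\times m}$ are zero matrices, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the 2-norm and the Frobenius norm. The singular value $\sigma_i(M)$ is the square root of the $i$-th largest eigenvalue of $M^TM$. The vector ${\rm vec}(M)$ lists the columns of $M$ in order, and the Kronecker product satisfies ${\rm vec}(MXN)=(N^T\otimes M){\rm vec}(X)$.

\section{A direct proof of the perturbation estimate of the MTLS solution}

Put $\tilde A=[A,b]$, $W={\rm diag}(O_{n_1},I_{n_2})$, $\tilde W={\rm diag}(W,1)$ and
$$
\gamma(y)=1+y^TWy\ge1,\qquad F(y)=\frac{\|Ay-b\|_2^2}{\gamma(y)},\qquad y\in R^n.
$$
Choose an orthogonal $Q$ such that
$$
Q^T[A_1,A_2,b]=\begin{bmatrix}R_{11}&R_{12}&R_{1b}\\0&R_{22}&R_{2b}\end{bmatrix}
$$
with $R_{11}$ upper triangular of order $n_1$, and set
$$
T=[R_{22},R_{2b}],\qquad \sigma=\sigma_{n_2+1}(T),\qquad P=A^TA-\sigma^2W.
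$$
The genericity condition is either of the inequalities
\begin{equation}
\sigma_{n_2}(R_{22})>\sigma,\qquad\qquad
\lambda_n(A^TA,W)>\lambda_{n+1}(\tilde A^T\tilde A,\tilde W).\label{gen}
\end{equation}
The second compares the smallest finite eigenvalues of the two pencils. Both left sides are $+\infty$ when $n_2=0$. In \cite{lzs} the system is also assumed inconsistent, that is, $\sigma>0$. We do not need this.

The following lemma is the usual starting point \cite{gv,lw} and involves no perturbation. Its proof is included to keep the paper self-contained.

\begin{lemma}\label{lem}
{\rm(i)} For arbitrary data, the MTLS solutions are the minimizers of $F$.

{\rm(ii)} Let $A$ have full column rank. Each inequality in \eqref{gen} holds if and only if $P$ is positive definite. In that case there is a unique MTLS solution $x$, and $r=Ax-b$ satisfies
\begin{equation}
A^Tr=\sigma^2Wx,\qquad \|r\|_2^2=\sigma^2\gamma(x).\label{normal}
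\end{equation}
\end{lemma}

\begin{proof}
(i) For a fixed vector $y$, the constraint in \eqref{mtls} reads $[E_2,f]v=b-Ay$, where $v=[y_2^T,-1]^T$ and $\|v\|_2^2=\gamma(y)$. Hence $\|[E_2,f]\|_F^2\ge F(y)$, with equality for $[E_2,f]=(b-Ay)v^T/\gamma(y)$.

(ii) For every $t$,
$$
\tilde A^T\tilde A-t\tilde W=L^T\begin{bmatrix}I_{n_1}&0\\0&T^TT-tI\end{bmatrix}L,
\qquad L=\begin{bmatrix}R_{11}&[R_{12},R_{1b}]\\0&I_{n_2+1}\end{bmatrix}.
$$
As $L$ is nonsingular and upper triangular, deleting the last row and column shows that $A^TA-tW$ is congruent to ${\rm diag}(I_{n_1},R_{22}^TR_{22}-tI)$. So the second inequality in \eqref{gen} is the square of the first, and both say that $P$ is positive definite.

Taking $t=\sigma^2$ shows that $M=\tilde A^T\tilde A-\sigma^2\tilde W$ is positive semidefinite and singular. If its leading block $P$ is positive definite, no nonzero null vector ends in $0$, so the null space is spanned by one vector $[x^T,-1]^T$. The quadratic form of $M$ at $[y^T,-1]^T$ equals $\gamma(y)(F(y)-\sigma^2)$. Thus $F\ge\sigma^2$, with equality exactly at $x$. The first $n$ rows of $M[x^T,-1]^T=0$ give $A^Tr=\sigma^2Wx$.
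\end{proof}

Now let $\hat A=A+\Delta A$ and $\hat b=b+\Delta b$. All columns may be perturbed, including those of $A_1$. We write $\hat F(y)=\|\hat Ay-\hat b\|_2^2/\gamma(y)$.

\begin{theorem}[{\cite[Theorem 1]{lzs}}]\label{main}
Let $A$ have full column rank and let \eqref{gen} hold. Let $x$ be the MTLS solution, $r=Ax-b$, $G(x)=[x^T,-1]\otimes I_m$ and $H_0=I_m-2rr^T/\|r\|_2^2$ $($with $H_0=I_m$ if $r=0)$. If $\varepsilon=\|[\Delta A,\Delta b]\|_F$ is small enough, then the MTLS problem with data $[\hat A,\hat b]$ has exactly one solution $\hat x$, and
\begin{equation}
\hat x=x+K\,{\rm vec}([\Delta A,\Delta b])+{\cal O}(\varepsilon^2),\label{exp}
\end{equation}
where
$$
K=-P^{-1}\left(A^TH_0G(x)+[I_n\otimes r^T,\ O_{n\times m}]\right).
$$
In particular, $K$ is the Fr\'echet derivative of the solution with respect to ${\rm vec}([A,b])$.
\end{theorem}

\begin{proof}
Let $d=\Delta Ax-\Delta b$, so that $\hat Ax-\hat b=r+d$, and put
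\begin{equation}
\mu=\hat F(x),\qquad B=\hat A^T\hat A-\mu W,\qquad g=\hat A^T(r+d)-\mu Wx.\label{def}
\end{equation}
By \eqref{normal}, $\mu=\sigma^2+(2r^Td+\|d\|_2^2)/\gamma(x)$ and $A^TH_0=A^T-2Wxr^T/\gamma(x)$. Therefore $B=P+{\cal O}(\varepsilon)$ is positive definite for small $\varepsilon$, and
\begin{equation}
g=\underbrace{A^TH_0d+\Delta A^Tr}_{g_1={\cal O}(\varepsilon)}
+\underbrace{\Delta A^Td-\|d\|_2^2\,Wx/\gamma(x)}_{g_2={\cal O}(\varepsilon^2)}.\label{g}
\end{equation}
Expanding $\|r+d+\hat Ah\|_2^2-\mu\gamma(x+h)$ and completing the square, we have for all $h\in R^n$
\begin{equation}
\gamma(x+h)\big(\hat F(x+h)-\mu\big)=h^TBh+2g^Th\ \ge\ -g^TB^{-1}g.\label{key}
\end{equation}
So $\{y:\hat F(y)\le\mu\}$ is a compact ellipsoid containing $x$ (a single point if $g=0$), and $\hat F$ attains a global minimum $\mu-\tau$. Since $\gamma\ge1$, \eqref{key} also gives
$$
0\le\tau\le g^TB^{-1}g={\cal O}(\varepsilon^2).
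$$
By the equality in \eqref{key}, the quadratic function $h^TBh+2g^Th+\tau\gamma(x+h)$ is nonnegative, and it vanishes exactly when $x+h$ minimizes $\hat F$. Its matrix $B+\tau W$ is positive definite, so its only zero is its vertex. By Lemma \ref{lem}(i), there is thus exactly one solution $\hat x$, and
\begin{equation}
\hat x-x=-(B+\tau W)^{-1}(g+\tau Wx).\label{exact}
\end{equation}
Here $B+\tau W=P+{\cal O}(\varepsilon)$ and $g+\tau Wx=g_1+{\cal O}(\varepsilon^2)$, whence $\hat x-x=-P^{-1}g_1+{\cal O}(\varepsilon^2)$. This is \eqref{exp}, because $d=G(x){\rm vec}([\Delta A,\Delta b])$ and $\Delta A^Tr=(I_n\otimes r^T){\rm vec}(\Delta A)$.
\end{proof}

\begin{remark}
Genericity of the perturbed problem was not used, but it follows. Since $\mu\ge0$ and $B$ is positive definite, $\hat A$ has full column rank. Let $\hat\sigma$ be the perturbed value of $\sigma$. The semidefiniteness of $M$ in Lemma \ref{lem} does not depend on \eqref{gen}, so $\hat\sigma^2\le\hat F(x)=\mu$. Hence $\hat A^T\hat A-\hat\sigma^2W=B+(\mu-\hat\sigma^2)W$ is positive definite, and \eqref{normal} gives $\hat x=(\hat A^T\hat A-\hat\sigma^2W)^{-1}\hat A^T\hat b$. So $K$ is also the derivative of this expression, which is the map called $\varphi$ in \cite{lzs}.
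\end{remark}

\begin{remark}
The ellipsoid in the proof has center $x-B^{-1}g=(\hat A^T\hat A-\mu W)^{-1}\hat A^T\hat b$. This is one step of Dinkelbach's iteration \cite{di} for the new data, started at the old solution. Related iterations for computing TLS solutions are studied in \cite{bhm}.
\end{remark}

\section{Perturbation bounds for the MTLS problem}

The normwise, mixed and componentwise condition numbers in \cite[Section 3]{lzs} are computed from $K$, and we do not repeat those calculations. They describe the limit $\varepsilon\to0$. Because \eqref{key} and \eqref{exact} are exact, they also control perturbations of a given size. The next result is a supplement and plays no part in the proof of Theorem \ref{main}.

\begin{theorem}\label{finite}
Let $A$ have full column rank, let \eqref{gen} hold, and define $B$ and $g$ by \eqref{def}.

{\rm(i)} If $B$ is positive definite, the perturbed problem has a unique solution $\hat x$, and
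\begin{equation}
\|B(\hat x-x)+g\|_2\le\tfrac12\,g^TB^{-1}g.\label{post}
\end{equation}

{\rm(ii)} Suppose that
$$
\theta:=\sqrt{1+\|x\|_2^2}\;\|P^{-1}\|_2\,\|[A,b]\|_2\,\|[\Delta A,\Delta b]\|_2\le\tfrac1{10}.
$$
Then $B$ is positive definite and $\|\hat x-x-K\,{\rm vec}([\Delta A,\Delta b])\|_2\le30\,\theta^2$.
\end{theorem}

\begin{proof}
(i) The derivation of \eqref{key} and \eqref{exact} needs only that $B$ is positive definite. With $h=\hat x-x$, they give $\tau\gamma(\hat x)\le g^TB^{-1}g$ and $Bh+g=-\tau W\hat x$. Now use $2\|Wy\|_2\le1+\|Wy\|_2^2=\gamma(y)$ at $y=\hat x$.

(ii) Put $a=\|[A,b]\|_2$, $\delta=\|[\Delta A,\Delta b]\|_2$, $\nu=\sqrt{1+\|x\|_2^2}$ and $p=1/\|P^{-1}\|_2$. Then $a\nu\delta=\theta p$, and $p\le a^2$ gives $\nu^2\delta^2\le\theta^2p$. Moreover $\|d\|_2\le\nu\delta$, $\|r\|_2\le a\nu$, and $\|r\|_2/\gamma(x)\le\sigma\le a$ by \eqref{normal}. The formula for $\mu$ and \eqref{g} yield
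$$
\|B-P\|_2\le2a\delta+\delta^2+2a\nu\delta+\nu^2\delta^2\le4.2\,\theta p,\qquad
\|g_1\|_2\le2\theta p,\qquad \|g_2\|_2\le1.5\,\theta^2p.
$$
Hence $B$ is positive definite, $\|B^{-1}\|_2\le2/p$ and $\|g\|_2\le2.15\,\theta p$. By (i), $\|Bh+g\|_2\le4.7\,\theta^2p$. The remainder is
$$
h+P^{-1}g_1=B^{-1}\big((Bh+g)-g_2+(B-P)P^{-1}g_1\big),
$$
and its norm is at most $2(4.7+1.5+8.4)\theta^2\le30\,\theta^2$.
\end{proof}

\section{A numerical example}

The following example can be checked by hand. Take $n_1=n_2=1$ and
$$
A=\begin{bmatrix}1&1\\0&2\\0&1\end{bmatrix},\qquad
b=\begin{bmatrix}2\\2\\-1\end{bmatrix},\qquad \Delta A=0,\qquad
\Delta b=\begin{bmatrix}0\\0\\t\end{bmatrix}.
$$
Then $\sigma^2=2<5=\sigma_1(R_{22})^2$, $x=[1,1]^T$ and $r=[0,0,2]^T$. The quantities in the proof are $\mu=(2-t)^2/2$ and
$$
P=\begin{bmatrix}1&1\\1&4\end{bmatrix},\qquad
B=\begin{bmatrix}1&1\\1&6-\mu\end{bmatrix},\qquad
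g=\begin{bmatrix}0\\t-t^2/2\end{bmatrix}.
$$
Theorem \ref{main} predicts $\hat x-x=\frac t3[1,-1]^T+{\cal O}(t^2)$. For small $t$, direct minimization of $\hat F$ gives $\hat x=[2-s,s]^T$, where $s$ is the positive root of $(3+t)(s^2-1)+(2t-t^2)s=0$. Thus $s=1-t/3+t^2/3+{\cal O}(t^3)$, in agreement with the prediction. Both sides of \eqref{post} equal $t^2/6+{\cal O}(t^3)$, so the factor $\frac12$ there cannot be lowered.

\section{Conclusion}

For an MTLS problem of full column rank that satisfies the genericity condition, the first order perturbation estimate follows from the single quadratic relation \eqref{key}. This relation shows that the perturbed minimum is attained at exactly one point and lies within ${\cal O}(\varepsilon^2)$ of the explicit number $\hat F(x)$. The formula is then the vertex of a quadratic function, and differentiability of the solution comes out as a conclusion. Keeping track of constants gives the remainder bound $30\,\theta^2$ for $\theta\le1/10$. These two constants have not been optimized.

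\end{document}
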